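# A Note on the Price of Universal Support Recovery in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In approximate support recovery, the optimal estimator depends on the fraction α of errors that is tolerated. This note determines how much is lost by ignoring α, in the worst case over sampling matrices and SNR. The non-zero entries are Gaussian, and the estimator that ignores α is allowed a small fixed additional fraction of errors. If entries are non-zero independently, with expected sparsity k at most half the signal length, the worst-case excess error probability is shown to be Θ(log k/√k). The upper bound is attained by keeping the k largest posterior inclusion probabilities. The lower bound, proved for signal length 2k³, applies to every estimator. If the sparsity is exactly k, the excess still vanishes as k grows whenever the mean SNR per column is o(k²), but it stays bounded away from zero for some matrices at larger SNR.**

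## I. Introduction

Support recovery asks for the locations of the non-zero entries of a sparse vector $\mathbf x\in\mathbb R^n$, given samples $\mathbf y=A\mathbf x+\mathbf w$ taken with a known matrix $A\in\mathbb R^{m\times n}$. When exact recovery is out of reach, one fixes an error fraction $\alpha$ and minimizes the probability of exceeding it.

Reeves and Gastpar [1] observed that, under a Gaussian prior, the optimal estimator depends on $\alpha$. They argued that this dependence disappears as the SNR tends to zero or infinity, and gave a $3\times4$ example in which the choice of $\alpha$ changes the decay rate of the error probability. They also asked how much can be gained by tuning an estimator to $\alpha$.

Between the two SNR limits, the obstacle to a universal estimator is a posterior with several distant modes. A strict criterion rewards committing to one mode, while a lenient criterion rewards a compromise. The standard tools for ruling out such posteriors require a random matrix ensemble or added side information [3]–[7]. They do not apply to a given matrix at a given SNR.

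In this note, we bound the price of universality for every matrix and every SNR, allowing a fixed slack in the error fraction. For independent entries, a construction shows that the worst-case order of the bound is exact, including its logarithm. For exactly known sparsity, the bound needs a restriction on the SNR, and a second construction shows that some restriction is necessary.

## II. Results

Let $2\le k\le n/2$ be an integer. We consider two distributions for the support $\mathbf S$.

- In the *fixed* model, which is that of [1], $\mathbf S$ is uniform over the sets of size $k$.
- In the *Bernoulli* model, each index belongs to $\mathbf S$ independently with probability $k/n$.

In both, $\mathbf Y=A\mathbf X+\mathbf W$, the non-zero entries of $\mathbf X$ are i.i.d. $\mathcal N(0,\frac P{1+P})$, and the independent noise has i.i.d. $\mathcal N(0,\frac1{1+P})$ entries. Estimates have size $k$, and the distortion is $d(\hat{\mathbf s},\mathbf s)=1-|\hat{\mathbf s}\cap\mathbf s|/k$.

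The *optimal* estimate $\hat{\mathbf s}_{\rm OPT}(\mathbf y;\alpha,P)$ maximizes the posterior probability that the distortion is at most $\alpha$. The *marginal* estimate $\hat{\mathbf s}_{\rm MAR}(\mathbf y)$ consists of the $k$ indices with the largest values of $\Pr\{i\in\mathbf S\mid\mathbf Y=\mathbf y\}$. It does not depend on $\alpha$.

The *price of universality* with slack $\eta$ is

$$R(A,P;\eta)=\inf_{\hat{\mathbf s}}\sup_{\alpha\in[0,1]}\Big[\Pr\{d(\hat{\mathbf s}(\mathbf Y),\mathbf S)>\alpha+\eta\}-\Pr\{d(\hat{\mathbf s}_{\rm OPT}(\mathbf Y;\alpha,P),\mathbf S)>\alpha\}\Big].$$

The infimum includes randomized estimators, which may depend on every parameter except $\alpha$.

Let $\Gamma=P\|A\|_F^2/n$ be the mean SNR per column, and set

$$\epsilon=\begin{cases}k^{-1/2}&\text{in the Bernoulli model},\\ \min\{1,\;k^{-1/2}+(\Gamma/k^2)^{1/5}\}&\text{in the fixed model}.\end{cases}$$

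Below, $C_\eta$ denotes a constant depending only on $\eta\in(0,1)$. The first result says that the distortion of any estimator can be predicted from the samples.

**Theorem 1** (Concentration)**.** *In either model, for every $A$, every $P$ and every deterministic estimator $\hat{\mathbf s}$,*

$$\Pr\Big\{\big|d(\hat{\mathbf s}(\mathbf Y),\mathbf S)-\mathbb E[d(\hat{\mathbf s}(\mathbf Y),\mathbf S)\mid\mathbf Y]\big|>\eta\Big\}\le C_\eta\,\epsilon\log(2/\epsilon).$$

*In the Bernoulli model, this holds for any noise distribution independent of $\mathbf X$.*

**Theorem 2** (Upper Bound)**.** *Under the assumptions of Theorem 1,*

$$\Pr\{d(\hat{\mathbf s}_{\rm MAR}(\mathbf Y),\mathbf S)>d(\hat{\mathbf s}(\mathbf Y),\mathbf S)+\eta\}\le C_\eta\,\epsilon\log(2/\epsilon).$$

*In particular, $R(A,P;\eta)\le C_\eta\,\epsilon\log(2/\epsilon)$.*

The next two theorems limit any improvement. In them, $c,\eta_0>0$ are absolute constants, $P>0$ is arbitrary, $k$ is sufficiently large, $n=2k^3$ and $m=k^3+1$.

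**Theorem 3** (Lower Bound, Bernoulli Model)**.** *There is a matrix $A$ such that $R(A,P;\eta)\ge c\log k/\sqrt k$ for all $\eta\le\eta_0$.*

**Theorem 4** (Lower Bound, Fixed Model)**.** *There is a matrix $A$ with $\Gamma\le5^k$ such that $R(A,P;\eta)\ge c$ for all $\eta\le\eta_0$.*

Theorems 2 and 3 show that, in the Bernoulli model and for each fixed $\eta\in(0,\eta_0]$,

$$\sup_{n\ge2k,\;m,\;A,\;P}R(A,P;\eta)=\Theta\Big(\frac{\log k}{\sqrt k}\Big).$$

It follows that the rate in Theorem 1 is also sharp in this model. Finally, the slack cannot be removed.

**Proposition 1.** *In the Bernoulli model with $k$ even, there are matrices with $R(A,P;0)\ge\frac18-o(1)$ as $k\to\infty$.*

## III. Discussion

We first compare with [1], where universality is asserted beyond SNR thresholds that depend on $A$ and $\mathbf y$. The per-sample SNR equals $k\Gamma/m$, so $\Gamma$ is bounded whenever this SNR and $m/k$ are bounded. Theorem 2 therefore gives an asymptotically universal estimator throughout the proportional regime of [1, Fig. 1] and [2], for every matrix sequence.

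We do not use the limit theorems of [1], and the high SNR identity there needs qualification when $\alpha>0$. For the matrix of [1, Prop. 2] and $\mathbf y=A(0,1,3,7)^T$, the nearest subspace estimate is $\{3,4\}$. For large $P$, the optimal estimate at $\alpha=\frac12$ is instead $\{1,4\}$, the complement of the least likely support.

Theorem 1 is a form of overlap concentration, or replica symmetry. As shown in Section IV-B, it implies

$$k^{-2}\,\mathbb E\|\operatorname{Cov}(\mathbf 1_{\mathbf S}\mid\mathbf Y)\|_F^2\to0\quad\text{uniformly as }\epsilon\to0.\tag{1}$$

Reeves and Pfister [3] establish decoupling of the signal entries for i.i.d. Gaussian matrices, with bounds averaged over the number of samples. The pinning lemma [4], [5] and the results of [6], [7] cover general models, but add side information and average over its strength. Chen and Issa [8] obtain concentration at points where a limiting free energy is differentiable. Theorem 1 concerns a specific prior and only the fluctuations given $\mathbf Y$. In exchange, it holds for the unperturbed posterior of each matrix, including at phase transitions.

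The proof lets the estimator create its own side information. By linearity, it can add about $\log k$ artificial non-zero entries, or *decoys*, to the unknown signal. These barely change the distribution of the problem, yet they reveal how well any estimator performs on the modified samples. The use of squared error as a potential comes from the pinning lemma. Perturbations that are small in total variation are used in [9] to bound fluctuations, and artificial variables are used to calibrate model selection in [10].

The lower bounds embed a random subset-sum problem near its threshold, a regime studied in [11]. The logarithm has the same origin as the third-order term in source coding [12], [13]. Over a range of order $\log k$ in its log-probability, the true support can be the most likely one while carrying little posterior mass.

Several questions remain open. We have not determined the best dependence on $\eta$, or whether the lower bounds persist when $k$ is proportional to $n$. In the fixed model, the range of $\Gamma$ between $k^2$ and $5^k$ is unresolved. Also, the marginal estimate uses $P$, and we do not claim that it is efficiently computable.

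## IV. Proofs

After multiplying $\mathbf Y$ by $\sqrt{1+P}$ and replacing $A$ by $\sqrt PA$, the non-zero entries and the noise are standard Gaussian and $\Gamma=\|A\|_F^2/n$. Let $\phi$ be the standard Gaussian density. We use two facts about total variation distance.

**(F1)** If a uniformly chosen one of $\ell$ i.i.d. standard Gaussians is replaced by a sample from a density $g$, the joint law moves by at most $(\ell^{-1}\int g^2/\phi)^{1/2}$. Indeed, the likelihood ratio is an average of $\ell$ i.i.d. variables with mean one and second moment $\int g^2/\phi$.

**(F2)** For $\Sigma\succeq0$, the distance between $\mathcal N(0,I+\Sigma)$ and $\mathcal N(0,I)$ is at most $\operatorname{tr}\Sigma$. This follows from Pinsker's inequality, since the relative entropy is at most $\operatorname{tr}(\Sigma^2)/4$.

### A. Proof of Theorem 1

In this subsection, $c$ and $C$ are positive constants depending only on $\eta$. Since $\epsilon\ge k^{-1/2}$, we may assume that $k$ is large in terms of $\eta$. Put $\kappa=k/n$, and let $\pi$ be the law with mass $1-\kappa$ at zero and density $\kappa\phi$ elsewhere.

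Let $q$ be the real function with Fourier transform

$$\frac{e^{-t^2/2}}{1-\kappa+\kappa e^{-t^2/2}}.$$

Then $\pi*q=\phi$. The transform and its second derivative have $L^1$ norms bounded uniformly in $\kappa\le\frac12$, so $|q(x)|\le C_0/(1+x^2)$ for an absolute $C_0$.

Set $M=128C_0/\eta$ and $q_M=q\mathbf 1_{[-M,M]}$, so that $\|q-q_M\|_1\le\eta/64$. Let $\nu$ be the uniform density on $[-M,M]$. Define $\psi(x)=2Mq_M(x)$ for $x\ne0$ and $\psi(0)=0$. Thus $|\psi|\le C$ and $\psi\nu=q_M$ almost everywhere.

Fix $\theta\in[1,\sqrt k]$ and put $\delta=\theta/n$. The decoy vector $\mathbf U$ is independent of $(\mathbf X,\mathbf W)$. Its entries are i.i.d., drawn from $\nu$ with probability $\delta$ and zero otherwise. Define

$$\mathbf X^+=\mathbf X+\mathbf U,\qquad \mathbf Y^+=\mathbf Y+A\mathbf U=A\mathbf X^++\mathbf W.$$

Let $\mathbf S^+$ be the support of $\mathbf X^+$ and $N$ the number of decoys. Chernoff's bound gives $\Pr\{N>2\theta\}\le e^{-\theta/3}$.

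**Lemma 1.** *There is a coupling with a pair $(\tilde{\mathbf S},\tilde{\mathbf Y})$, distributed as $(\mathbf S,\mathbf Y)$, such that the event*

$$\mathcal F=\{\tilde{\mathbf Y}\ne\mathbf Y^+\}\cup\{|\tilde{\mathbf S}\,\triangle\,\mathbf S|>4\theta\}$$

*has probability at most $C\theta\epsilon+e^{-\theta/3}$.*

*Proof:* Both $\int\nu^2/\phi$ and $\int(\nu*\phi)^2/\phi$ are at most $C$.

In the Bernoulli model, the entries of $\mathbf X^+$ are i.i.d. with law $(1-\delta)\pi+\delta\,\pi*\nu$. Its $\chi^2$ divergence from $\pi$ is at most $C\delta^2/\kappa$. The divergence between the product laws is therefore at most $e^{C\theta^2/k}-1$, and their total variation distance is at most $C\theta/\sqrt k$. Couple $\mathbf X^+$ maximally with a copy of $\mathbf X$, and use the same noise.

In the fixed model, condition on $N$ and on the number $N'$ of decoys outside $\mathbf S$. If $N>2\theta$, use an independent copy. Otherwise, $\mathbf S^+$ is uniform of size $k+N'$. On it, $N'$ uniformly placed entries have density $\nu$, another $N-N'$ have density $\nu*\phi$, and the rest have density $\phi$. Applying (F1) $N$ times, with $\ell\ge k/2$, shows that $\mathbf X^+$ is within distance $C\theta/\sqrt k$ of the fixed model with sparsity $k+N'$.

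Now let $\tilde{\mathbf X}$ follow the fixed model with sparsity $k$. Let $\mathbf V$ have $N'$ i.i.d. $\mathcal N(0,\tau^2)$ entries, placed uniformly outside the support of $\tilde{\mathbf X}$, where $\tau\le1$. The density $g$ of these entries satisfies $\int g^2/\phi\le1/\tau$. By (F1), $\tilde{\mathbf X}+\mathbf V$ is within $C\theta/\sqrt{\tau k}$ of the model with sparsity $k+N'$. We may thus arrange, independently of $\mathbf W$, that $\mathbf X^+=\tilde{\mathbf X}+\mathbf V$ except with probability $C\theta/\sqrt{\tau k}$. When they agree, $|\tilde{\mathbf S}\triangle\mathbf S|\le2N'\le4\theta$.

Each non-zero position of $\mathbf V$ is marginally uniform. By (F2), we can therefore couple $A\mathbf V+\mathbf W$ with a standard Gaussian $\tilde{\mathbf W}$, independent of $\tilde{\mathbf X}$, so that they agree except with probability $2\theta\tau^2\Gamma$. Put $\tilde{\mathbf Y}=A\tilde{\mathbf X}+\tilde{\mathbf W}$. The choice $\tau=\min\{1,(\Gamma\sqrt k)^{-2/5}\}$ gives the bound. ■

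The next lemma shows that the decoys measure the overlap. The weight $\psi$ corrects for decoys that land on existing non-zero entries.

**Lemma 2.** *Let $\mathbf u=\hat{\mathbf s}(\mathbf Y^+)$ and $H=\theta^{-1}\sum_{i\in\mathbf u}\psi(U_i)$. Then*

$$\Pr\big\{\big|H-|\mathbf u\cap\mathbf S^+|/k\big|>\eta/4\big\}\le Ce^{-c\theta}.$$

*Proof:* Call this event $\mathcal B$, and begin with the Bernoulli model. Away from zero, $X_i^+$ has density $g=(1-\delta)\kappa\phi+\delta\,\pi*\nu$, of total mass at least $\kappa$. The function $r(x)=\mathbb E[\psi(U_i)\mid X_i^+=x]$ vanishes at zero and equals $\delta(\pi*q_M)/g$ elsewhere. Since $\delta/\kappa=\theta/k$,

$$\mathbb E\Big[\big|r(X_i^+)-\tfrac\theta k\big|\;\Big|\;i\in\mathbf S^+\Big]\le\frac\theta k\Big\|\pi*q_M-\frac g\kappa\Big\|_1\le\frac\theta k\Big(\frac\eta{64}+\frac{2\theta}k\Big)\le\frac{\eta\theta}{32k}.$$

Condition on $\mathbf S^+$, with $|\mathbf S^+|\le2k$. The sums

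$$\Sigma_1=\sum_{i\in\mathbf S^+}\big|r(X_i^+)-\tfrac\theta k\big|,\qquad \Sigma_2=\sum_{i\in\mathbf S^+}\Pr\{U_i\ne0\mid X_i^+\}$$

have independent terms in $[0,C]$, and their means are at most $\eta\theta/16$ and $2\theta$. By Bernstein's inequality, $\Sigma_1\le\eta\theta/8$ and $\Sigma_2\le3\theta$ except with probability $2e^{-c\theta}$.

Given $(\mathbf X^+,\mathbf W)$, the set $\mathbf u$ is fixed and the $U_i$ are independent. The conditional mean of $\theta H$ is within $\Sigma_1$ of $\theta|\mathbf u\cap\mathbf S^+|/k$, and its conditional variance is at most $C\Sigma_2$. Bernstein's inequality now gives

$$\Pr\{\mathcal B\mid\mathbf S^+\}\le4e^{-c\theta}\quad\text{when }|\mathbf S^+|\le2k.\tag{2}$$

As $\Pr\{|\mathbf S^+|>2k\}\le e^{-ck}$, the Bernoulli case follows.

The fixed model is the Bernoulli model conditioned on $|\mathbf S|=k$, an event of probability at least $c/\sqrt k$. Each value of the binomial variable $|\mathbf S^+|$ has probability at most $C/\sqrt k$. Summing (2) over $k\le|\mathbf S^+|\le k+2\theta$ gives

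$$\Pr\{\mathcal B\mid|\mathbf S|=k\}\le\Pr\{N>2\theta\}+C\theta e^{-c\theta},$$

which suffices after decreasing $c$. ■

To conclude, we show that an unpredictable distortion would let the decoys improve on the conditional mean. Put

$$\mathbf p(\mathbf y)=\mathbb E[\mathbf 1_{\mathbf S}\mid\mathbf Y=\mathbf y],\qquad L^*=\mathbb E\|\mathbf 1_{\mathbf S}-\mathbf p(\mathbf Y)\|^2.$$

Let $\bar{\mathbf p}=\mathbf p$ when $\|\mathbf p\|_1\le2k$, and $\bar{\mathbf p}=0$ otherwise. Since $\operatorname{Var}|\mathbf S|\le k$, we have $\Pr\{\bar{\mathbf p}(\mathbf Y)\ne\mathbf p(\mathbf Y)\}\le1/k$. Also, $\mathbb E[|\mathbf S|\mathbf 1_{\mathcal E}]\le k\Pr\{\mathcal E\}+\sqrt k$ for every event $\mathcal E$. Thus $\bar{\mathbf p}(\mathbf Y)$ has mean squared error at most $L^*+1+\sqrt k$.

Using Lemma 1, and the bound $\|\mathbf 1_{\mathbf S}-\bar{\mathbf p}\|^2\le|\mathbf S|+2k$ on $\mathcal F$, we obtain

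$$\mathbb E\|\mathbf 1_{\mathbf S}-\bar{\mathbf p}(\mathbf Y^+)\|^2\le L^*+Ck(\theta\epsilon+e^{-c\theta}).\tag{3}$$

Define

$$T(\mathbf s,\mathbf y)=\tfrac1k\langle\mathbf 1_{\hat{\mathbf s}(\mathbf y)},\mathbf 1_{\mathbf s}-\bar{\mathbf p}(\mathbf y)\rangle,\qquad T^+=T(\mathbf S,\mathbf Y^+),\qquad \hat T=H-\tfrac1k\langle\mathbf 1_{\mathbf u},\bar{\mathbf p}(\mathbf Y^+)\rangle.$$

By Lemma 2 and the bound on $N$, the event $\mathcal H=\{|\hat T-T^+|\le\eta/3\}$ fails with probability at most $Ce^{-c\theta}$. Let $\sigma$ be the sign of $\hat T$ if $|\hat T|>\eta/2$, and zero otherwise. Set

$$\hat{\mathbf p}=\bar{\mathbf p}(\mathbf Y^+)+\tfrac\eta6\sigma\mathbf 1_{\mathbf u}.$$

This is a function of $(\mathbf Y,\mathbf U)$, and $\mathbf U$ is independent of $(\mathbf S,\mathbf Y)$. Its mean squared error is therefore at least $L^*$. On the other hand,

$$\|\mathbf 1_{\mathbf S}-\hat{\mathbf p}\|^2-\|\mathbf 1_{\mathbf S}-\bar{\mathbf p}(\mathbf Y^+)\|^2=-\tfrac{\eta k}3\sigma T^++\tfrac{\eta^2k}{36}\sigma^2.$$

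The right side is always at most $k$. On $\mathcal H\cap\{\sigma\ne0\}$ we have $\sigma T^+\ge\eta/6$, so it is at most $-\eta^2k/36$. Hence (3) gives

$$\Pr\{\mathcal H,\ \sigma\ne0\}\le C(\theta\epsilon+e^{-c\theta}).$$

On $\mathcal H\setminus\mathcal F$, the inequality $|T(\tilde{\mathbf S},\tilde{\mathbf Y})|>\eta$ implies $|T^+|>5\eta/6$, and so $\sigma\ne0$. Therefore

$$\Pr\{|T(\mathbf S,\mathbf Y)|>\eta\}\le C(\theta\epsilon+e^{-c\theta}).$$

When $\bar{\mathbf p}=\mathbf p$, the quantity $|T(\mathbf S,\mathbf Y)|$ is the deviation in the theorem. Take $\theta=\max\{1,c^{-1}\log(1/\epsilon)\}$, which is at most $\sqrt k$ for large $k$. The noise distribution was used only in the fixed model. ■

### B. Proof of Theorem 2 and of (1)

The marginal estimate minimizes the conditional expected distortion. Applying Theorem 1 with $\eta/2$ to both $\hat{\mathbf s}_{\rm MAR}$ and $\hat{\mathbf s}$ proves the first claim. Taking $\hat{\mathbf s}=\hat{\mathbf s}_{\rm OPT}(\cdot\,;\alpha,P)$ proves the second.

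For (1), let $\Lambda=\operatorname{Cov}(\mathbf 1_{\mathbf S}\mid\mathbf Y)$ and let $\mathbf S'$ be a conditionally independent posterior sample. Then

$$\mathbb E\operatorname{Var}(|\mathbf S\cap\mathbf S'|\mid\mathbf Y,\mathbf S')=\mathbb E\operatorname{tr}\big(\Lambda(\Lambda+\mathbf p\mathbf p^T)\big)\ge\mathbb E\|\Lambda\|_F^2.$$

Resizing $\mathbf S'$ to $k$ elements changes the overlap by an amount with mean square at most $k$. Apply Theorem 1 conditionally on the randomness of the sampler. This bounds the left side of (1) by $2\eta^2+2C_\eta\epsilon\log(2/\epsilon)+2/k$, for every $\eta$. ■

### C. A Family of Matrices

From now on $k$ is large, and $c$ and $C$ are absolute. Terms $O(\cdot)$ may depend on $\eta$.

Fix $\gamma\in\{1,2\}$. Let $b$ be a uniform bit and let $z\sim\mathcal N(0,\gamma^{2b})$ given $b$. Let $H_0$ be the conditional entropy of $b$ given $z$, in nats, and let $t(z)$ be the smaller of the two conditional probabilities. Define

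$$t_0=\mathbb E\,t(z),\quad t_1=\mathbb E[2t(z)(1-t(z))],\quad Q=e^{kH_0},\quad \rho=Q/\sqrt k,\quad G=k^4\rho.$$

For $\gamma=2$ we have $t_1>t_0$. For $\gamma=1$ we have $t_1=\frac12$ and $Q=2^k$.

Index the rows by $0,\dots,k^3$, and the columns by pairs $(j,b)$ with $1\le j\le k^3$ and $b\in\{0,1\}$. Column $(j,b)$ is

$$\gamma^b\,(G\mathbf e_j+b\,\xi_j\mathbf e_0),$$

where the $\xi_j$ are i.i.d. $\mathcal N(0,\rho^2)$ and known to the estimator. We bound the average of $R$ over $\xi$.

Let $\mathcal G$ be the event that $\big||\mathbf S|-k\big|\le k^{2/3}$ and that $\mathbf S$ never contains both $(j,0)$ and $(j,1)$. In either model, $\Pr\{\mathcal G^c\}=O(1/k)$. On $\mathcal G$, write $\mathbf S=\{(j,b_j^*):j\in\mathbf J\}$ and $z_j=\gamma^{b_j^*}X_{(j,b_j^*)}$. Then

$$Y_0=h(\mathbf b^*)+W_0,\qquad h(\mathbf b)=\sum_{j\in\mathbf J}b_j\xi_jz_j.$$

In the *ideal experiment*, we condition on $\mathcal G$ and observe $(\mathbf J,\mathbf z,Y_0)$.

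**Lemma 3.** *Every estimator in the actual experiment is matched within $O(1/k)$, at all error fractions, by one in the ideal experiment. Averaged over $\xi$, the optimal success probability at any error fraction is at least its ideal value minus $O(1/k)$.*

*Proof:* The remaining samples can be simulated from the ideal observation, which proves the first claim.

For the second, estimate $\mathbf J$ by $\{j\ge1:|Y_j|>\sqrt G\}$ and $z_j$ by $Y_j/G$. The first estimate fails with probability $O(k/\sqrt G+k^3e^{-G/2})=O(1/k)$. Given $\mathbf S$ and $\xi$, an invertible linear map sends $(\mathbf z,Y_0)$ to the standard Gaussian vector $(\mathbf X_{\mathbf S},W_0)$. Replacing $z_j$ by $Y_j/G$ adds to this vector an independent Gaussian whose covariance has trace at most $\sum_{j\in\mathbf J}(1+\xi_j^2)/G^2$. The mean of this trace is $O(1/k)$, and (F2) applies. ■

We now work in the ideal experiment. Let $\mu$ be the product distribution of $\mathbf b^*$ given $(\mathbf J,\mathbf z)$. The posterior is

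$$w(\mathbf b)=\frac{\mu(\mathbf b)\phi(Y_0-h(\mathbf b))}{f(Y_0)},\qquad f(y)=\sum_{\mathbf b}\mu(\mathbf b)\phi(y-h(\mathbf b)).$$

Let $w_1\ge w_2$ be its two largest values. Let $\beta(\alpha)$ be the largest posterior probability of $d(\mathbf u,\mathbf S)\le\alpha$ over sets $\mathbf u$ of size $k$.

Call a pair $\mathbf b\ne\mathbf b'$ *atypical* if its Hamming distance differs from $t_1k$ by more than $\eta k$. Let $\zeta$ be the sum of $w(\mathbf b)w(\mathbf b')$ over ordered atypical pairs.

**Lemma 4.** *For fixed $\eta>0$, $\mathbb E\zeta=O(k^{-3})$. Moreover, if $\eta\le\alpha\le t_1-6\eta$, then*

$$2\,\mathbb E R(A,P;\eta)\ge\mathbb E\big[w_1+\beta(\alpha)-\max\{\beta(\alpha+\eta),2w_1\}\big]-O(1/k).\tag{4}$$

*Proof:* Since $\mathbb EY_0^2\le C\rho^2k$, splitting at $|Y_0|=\rho k^2$ gives $\Pr\{f(Y_0)<k^{-5}/\rho\}=O(k^{-3})$. Also, $\min_j|z_j|\ge k^{-4}$ except with probability $O(k^{-3})$. For such $\mathbf z$ and $\mathbf b\ne\mathbf b'$,

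$$\mathbb E_\xi\int\phi(y-h(\mathbf b))\,\phi(y-h(\mathbf b'))\,dy\le k^4/\rho.$$

Consequently,

$$\mathbb E\zeta\le O(k^{-3})+k^9\,\mathbb E\sum_{\rm atypical}\mu(\mathbf b)\mu(\mathbf b').$$

After averaging over $\mathbf z$, two samples from $\mu$ disagree in each coordinate independently with probability $t_1$. The last expectation is therefore exponentially small in $k$.

For a set $\mathbf u$ of size $k$, let $v_1\le v_2$ be the posterior probabilities of distortion at most $2\eta$ and at most $\alpha+\eta$. A support counted by $v_1$ shares at least $(1-\alpha-3\eta)k$ elements with a support counted by $v_2$. Their labels are thus within Hamming distance $(\alpha+4\eta)k$, so they are equal or atypical. Hence

$$v_1v_2\le v_1w_1+\zeta.$$

Either $v_1\le\sqrt\zeta$ or $v_2\le w_1+\sqrt\zeta$. In both cases,

$$v_1+v_2\le\max\{\beta(\alpha+\eta),2w_1\}+2\sqrt\zeta.$$

Resizing the most likely support to $k$ elements shows that $\beta(\eta)\ge w_1$. Adding the excess error probabilities at the two error fractions $\eta$ and $\alpha$, and applying Lemma 3, proves (4). ■

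Call $\mathbf z$ *regular* if $\|\mathbf z\|^2\le5k$, $\min_j|z_j|\ge k^{-4}$, and at least $k/100$ coordinates satisfy $2\le|z_j|\le3$. This holds with probability $1-o(1)$. Put

$$\lambda(\mathbf b,\mathbf b')^2=\sum_{j:\,b_j\ne b'_j}z_j^2,\qquad \Delta_{\mathbf b}=h(\mathbf b)-h(\mathbf b^*).$$

Over $\xi$, which is independent of $(\mathbf J,\mathbf z,\mathbf b^*,W_0)$, the variable $\Delta_{\mathbf b}$ is centered Gaussian with standard deviation $\rho\lambda(\mathbf b,\mathbf b^*)$.

**Lemma 5.** *Fix a regular $\mathbf z$. For every $\mathbf b'$ and every set $\mathcal T$ of label vectors,*

$$\sum_{\mathbf b\in\mathcal T\setminus\{\mathbf b'\}}\frac{\mu(\mathbf b)}{\rho\lambda(\mathbf b,\mathbf b')}\le\frac CQ\Big(\mu(\mathcal T)+\frac1k\Big).\tag{5}$$

*Suppose also that $\mathbf b^*\notin\mathcal T$ is fixed, that $\mu(\mathcal T)\ge c_0>0$, and that $\mu(\mathbf b)\le1/Q$ on $\mathcal T$. Then, for some $c_1>0$ depending only on $c_0$,*

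$$Z=\sum_{\mathbf b\in\mathcal T}\mu(\mathbf b)\mathbf 1\{|\Delta_{\mathbf b}|\le1\}\quad\text{satisfies}\quad{\Pr}_\xi\{Z\ge c_1/Q\}\ge c_1.$$

*Proof:* When $2\le|z_j|\le3$, each value of $b_j$ has $\mu$-probability at least $c$. Thus $\lambda(\mathbf b,\mathbf b')\ge c\sqrt k$ outside a set of $\mu$-measure $e^{-ck}$. On that set, use $\lambda\ge k^{-4}$. This proves (5).

Since $\rho\lambda\le CQ$, we have $\mathbb EZ\ge cc_0/Q$. By (5), the diagonal terms of $\mathbb EZ^2$ sum to at most $C/Q^2$.

For $\mathbf b\ne\mathbf b'$, let $I$ and $I'$ be the sets on which they differ from $\mathbf b^*$. One of $I\setminus I'$ and $I'\setminus I$ carries at least half of $\lambda(\mathbf b,\mathbf b')^2$. If it is the latter, conditioning on $(\xi_j)_{j\in I}$ gives

$$\Pr\{|\Delta_{\mathbf b}|\le1,\ |\Delta_{\mathbf b'}|\le1\}\le\frac{C}{\rho\lambda(\mathbf b,\mathbf b^*)\cdot\rho\lambda(\mathbf b,\mathbf b')}.$$

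The other case is symmetric. Two applications of (5) yield $\mathbb EZ^2\le C/Q^2$, and the Paley–Zygmund inequality completes the proof. ■

### D. Proof of Theorem 3

Since $R$ is non-increasing in $\eta$, it suffices to treat one value. Take $\gamma=2$, $\eta=(t_1-t_0)/7$ and $\alpha=t_0+\eta$.

Choose the more likely value of each bit under $\mu$, and resize the resulting set. Each bit is wrong independently with probability $t_0$, so $\mathbb E\beta(\alpha)\ge1-e^{-ck}$. As $\beta\le1$, (4) gives

$$2\,\mathbb ER\ge\mathbb E\min\{w_1,1-w_1\}-O(1/k)\ge\Pr\{\mathcal E\}-O(1/k),\tag{6}$$

where $\mathcal E$ is the event that $\mathbf b^*$ is the unique maximizer of $w$ and $w(\mathbf b^*)\le\frac12$.

Under $\mu$, the variable $\imath(\mathbf b)=-\log\mu(\mathbf b)$ is a sum of independent terms with uniformly bounded third moments. The log-odds of bit $j$ are $\log2-3z_j^2/8$, so for regular $\mathbf z$ the variance of $\imath$ is $\Theta(k)$. By Chebyshev's inequality, with probability at least $\frac12$, the vector $\mathbf z$ is regular and the mean of $\imath$ is within $C\sqrt k$ of $\log Q$.

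Fix such a $\mathbf z$. The Berry–Esseen theorem has error $O(k^{-1/2})$ here, and gives

$$\mu\{\imath\ge\log Q\}\ge c,\qquad \mu\Big\{\tfrac1{20}\log k\le\imath-\log Q\le\tfrac1{10}\log k\Big\}\ge\frac{c\log k}{\sqrt k}.\tag{7}$$

It also shows that $\imath$ lies in any given interval of length $\log k$ with probability at most $C\log k/\sqrt k$.

Fix $\mathbf b^*$ in the second set in (7), and fix $|W_0|\le1$. It remains to show that ${\Pr}_\xi\{\mathcal E\}\ge c$.

First, apply Lemma 5 to $\mathcal T=\{\imath\ge\log Q\}\setminus\{\mathbf b^*\}$. With probability at least $c$,

$$\sum_{\mathbf b\ne\mathbf b^*}\mu(\mathbf b)\phi(W_0-\Delta_{\mathbf b})\ge\frac{c\,\phi(2)}Q\ge\frac{k^{-1/20}}Q\ge\mu(\mathbf b^*)\phi(W_0).$$

On this event, $w(\mathbf b^*)\le\frac12$.

Next, let $r_{\mathbf b}=\mu(\mathbf b)/\mu(\mathbf b^*)\le Qk^{1/10}\mu(\mathbf b)$. The inequality $w(\mathbf b)\ge w(\mathbf b^*)$ requires

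$$r_{\mathbf b}\ge e^{-1/2}\quad\text{and}\quad(W_0-\Delta_{\mathbf b})^2\le1+2\log r_{\mathbf b}.$$

For $\mathbf b\ne\mathbf b^*$, its probability is thus at most $\sqrt{1+2\log r_{\mathbf b}}\big/\big(\rho\lambda(\mathbf b,\mathbf b^*)\big)$. We sum this bound over two classes.

- The vectors with $e^{-1/2}\le r_{\mathbf b}\le k^{1/4}$ have $\mu$-measure at most $C\log k/\sqrt k$, and the numerator is at most $r_{\mathbf b}$. By (5), they contribute $O(k^{-2/5}\log k)$.
- If $r_{\mathbf b}>k^{1/4}$, the numerator is at most $k^{-1/5}r_{\mathbf b}$. By (5), these vectors contribute $O(k^{-1/10})$.

Hence $\mathbf b^*$ is the unique maximizer with probability $1-o(1)$, and ${\Pr}_\xi\{\mathcal E\}\ge c$. By (6) and (7), $\mathbb ER\ge c\log k/\sqrt k$. Some realization of $\xi$ attains this bound. ■

### E. Proof of Theorem 4

Take $\gamma=1$, so that $\mu(\mathbf b)=2^{-k}=1/Q$. Fix a regular $\mathbf z$, any $\mathbf b^*$, and $|W_0|\le1$. By Lemma 5, with probability at least $c$, some $\mathbf b\ne\mathbf b^*$ has $|\Delta_{\mathbf b}|\le1$. By (5),

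$$\mathbb E_\xi\sum_{\mathbf b\ne\mathbf b^*}\phi(W_0-\Delta_{\mathbf b})\le C.$$

Markov's inequality shows that, with probability bounded below, such a $\mathbf b$ exists and this sum is at most a constant. Both $\mathbf b$ and $\mathbf b^*$ then have posterior probability bounded below. Hence $\mathbb Ew_2\ge c_2$ for an absolute $c_2>0$.

Let $\eta=\min\{1/60,\,c_2/20\}$. Since $\mathbb E\beta$ is non-decreasing and lies in $[0,1]$, some $\alpha\in[0.3,0.4]$ satisfies

$$\mathbb E[\beta(\alpha+\eta)-\beta(\alpha)]\le10\eta.$$

If the two most likely label vectors are atypical, then $w_2\le\sqrt\zeta$. Otherwise, a label vector midway between them has distortion at most $0.3$ from both. In either case, $\beta(\alpha+\eta)\ge w_1+w_2-\sqrt\zeta$. Substituting into (4),

$$2\,\mathbb ER\ge\mathbb E\min\{w_1,\ \beta(\alpha+\eta)-w_1\}-10\eta-O(1/k)\ge c_2/2-O(1/k).$$

Finally, $\Gamma\le G^2+k\rho^2\le5^k$ except with probability $1/k$ over $\xi$. Since $R\le1$, some realization satisfies both claims. ■

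### F. Proof of Proposition 1

Take $\gamma=1$ and $\xi=0$. Lemma 3 still applies, and the ideal posterior is uniform on the label vectors. For any set $\mathbf u$ of size $k$, the overlap $|\mathbf u\cap\mathbf S|$ is conditionally symmetric about a mean of at most $k/2$. Its probabilities of being at least $k/2$ and of exceeding $k/2$ therefore sum to at most one. These are the success probabilities at $\alpha=\frac12$ and $\alpha=\frac12-\frac1k$.

Choosing both columns for $k/2$ elements of $\mathbf J$ achieves the first event with probability one. Choosing one column for each of $k$ elements of $\mathbf J$, when $|\mathbf J|\ge k$, achieves the second with probability at least $\frac14-o(1)$. Hence $2R(A,P;0)\ge\frac14-o(1)$. ■
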